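# A Short Analysis of Search Engine Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yossef and Gurevich gave four estimators for sums and averages over a search engine's corpus, and determined their bias and cost when document degrees are known only approximately. We give a short, self-contained proof of these guarantees in the same model: a fixed finite corpus that is covered by the query pool.

The one nontrivial step is the analysis of a ratio of two sample means. The original proof delegates it to the delta method. We use instead the fact that the ratio is a weighted average of function values, and is therefore bounded. A one-line identity then shows that the variance, and the distance of the expectation from its limit, are $O(1/n)$. A short second moment calculation gives both leading constants. The argument needs only a bounded function and nonnegative weights with positive mean and finite variance.

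## 1 Introduction

**Background.** An outside observer sees the corpus of a search engine only through the results of queries. Sampling from the results of random queries favors documents that are returned by many queries, so each sample has to be divided by its *degree*, the number of queries that return it. This number cannot be read off the document. Bar-Yossef and Gurevich [2] gave two remedies. Their estimators SumEst and AvgEst spend extra queries on an unbiased estimate of the inverse degree. Their estimators EffSumEst and EffAvgEst predict the degree from the document's content and accept a limiting bias, which is given by a covariance.

**Problem statement.** The main result of [2] is the bias and cost guarantee for these four estimators (Tables 4 and 5 there, Theorem 4.1 below). It rests on a general analysis of importance sampling with approximate weights (Theorem 4.4 and Lemmas 8.1 and 8.2 there), which also specifies the coefficient of $1/n$ in the bias and in the variance. We want to prove all of this, including the coefficients, from first principles.

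**State of the art.** Three of the four estimators are ratios of sample means. In [2], their moments are obtained by citing the delta method, with no estimate of the remainder. The shortest rigorous proof of $O(1/n)$ bounds that we know [12, Theorem 3.5] first bounds the mean squared error and then deduces the bias from it. It does not give the coefficients. The rigorous derivations of the coefficients that we know use moments above the second, together with either an inverse moment [6] or a separate treatment of the event that the denominator is small [9, 13, 14].

**The small denominator problem.** The remainder cannot be ignored. A Taylor expansion of a ratio is inaccurate when the denominator is near zero, and this rare event may dominate the expectation. Indeed, the general expansions stated in [2, Theorems B.2 and B.3] can fail under their stated hypotheses, since the ratio may have infinite mean for every $n$ (see Appendix A).

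**Our contributions.** Let $R=\overline M/\overline N$ be the ratio, scaled so that $\mathbb E N=1$, and let $\delta=\overline N-1$. Our proof is built on the identity

$$R=\overline M-\overline M\delta+R\,\delta^2 .$$

The remainder involves $R$ itself rather than an inverse power of $\overline N$. For the estimators of [2], $R$ is bounded, so taking expectations gives the $O(1/n)$ term of the bias at once. To get the coefficients we only have to replace $R$ by its limit inside the remainder. We justify this by separating the diagonal and off-diagonal terms of $\delta^2$.

The resulting proof (Section 5) has no case split on the denominator. It uses no inverse moment, no moment above the second, no tail bound and no central limit theorem. It also allows the denominator to vanish. What remains (Section 6) is one counting calculation that serves all four estimators. It replaces the target measure on edges, the trial distribution and the weight skew estimators of [2].

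Appendix A is not needed for the main theorem. It repairs the general expansions of [2]: for variables of finite variance with a positive denominator, each expansion holds if and only if the moment it describes is finite for some sample size.

## 2 Related work

The estimators, and the guarantees in Theorem 4.1, are due to Bar-Yossef and Gurevich [2], who build on Broder *et al.* [4]. Dividing by the degree in a bipartite graph is the multiplicity estimator of Birnbaum and Sirken [3]; see [11] for a modern account. Estimating an inverse degree by a waiting time appears in the work of Karp, Luby, and Madras [10]. Section 6 condenses calculations from [2] and contains no new probabilistic idea.

Exact identities for the error of a ratio are classical, and we do not claim the one above. Taking expectations in $R=\overline M-R\delta$ gives the bias formula of Hartley and Ross [7]. David and Sukhatme [5] bound the errors of the usual approximations in survey sampling. For self-normalized importance sampling of a bounded function, the $O(1/n)$ bounds under a second moment assumption appear in Agapiou *et al.* [1, Theorem 2.1]. The proof in [12] also exploits the boundedness of the ratio.

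The closest works are the following derivations of the leading coefficients.

- Deligiannidis *et al.* [6, Theorem 2.1] obtain the bias coefficient for positive weights with an inverse moment, under a mixed moment condition of order above two in the weight. They allow unbounded functions.
- Shin, Pang, and Jun [13, Appendix F.3] separate the bias into a leading term and a remainder, as we do, and need no inverse moment. They bound the remainder by an event split and a fourth moment estimate.
- Zhang *et al.* [14, Theorem 3.3] treat the bias, and Jeunen and Gupta [9] the mean squared error, for bounded weights. Both handle small denominators separately. The weights of AvgEst are unbounded.

Stronger assumptions can give better error terms than our $o(1/n)$; for example, [14] obtains $O(n^{-2})$. Our contribution is the shorter argument for the remainder. Its tool, Lemma 5.2, could also be deduced from the central limit theorem and uniform integrability. The direct proof we give uses the simplest case of the orthogonality behind Hoeffding's theory of U-statistics [8].

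## 3 Framework

| Notation | Meaning |
|---|---|
| $\mathcal D,\ \mathcal P$ | The corpus and the query pool. |
| $f,\ \pi,\ Z$ | The target function, the target measure, and its total mass. |
| $S,\ P,\ V$ | The search, predicted, and valid queries graphs. |
| $v(x)$ | The validity density of document $x$. |
| $(Q,X,T)$ | The random choices made in one round. |
| $W,\ M,\ N$ | The weights, numerator, and denominator of one round. |

Table 1: Notation.

### 3.1 Graphs and assumptions

Fix finite sets $\mathcal D$ and $\mathcal P$, a function $f:\mathcal D\to\mathbb R$, and a measure $\pi:\mathcal D\to[0,\infty)$ with $Z=\sum_x\pi(x)>0$. The quantities to be estimated are

$$\mathrm{sum}_\pi(f)=\sum_x\pi(x)f(x),\qquad \mathrm{avg}_\pi(f)=\mathrm{sum}_\pi(f)/Z .$$

There are three fixed bipartite graphs on $\mathcal P\cup\mathcal D$. In $S$, a query is joined to the documents that the engine returns for it. In $P$, a document is joined to the queries predicted from its content. The edges of $V$ are those common to $S$ and $P$. One search query reveals the $S$-neighbors of a query, and one fetch reveals the $P$-neighbors of a document. Finding the set $\mathsf{documents}_V(q)$ of $V$-neighbors of $q$ thus takes one search query and $\deg_S(q)$ fetches.

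As in [2], we assume coverage: $\deg_V(x)\ge1$ for every $x\in\mathcal D$. Put

$$v(x)=\frac{\deg_V(x)}{\deg_P(x)}\in(0,1],\qquad \mathcal P_V=\{q\in\mathcal P:\deg_V(q)\geq 1\}.$$

### 3.2 The estimators

Each estimator performs $n$ independent rounds of the following form.

1. Draw uniform queries from $\mathcal P$ until one of them, $Q$, lies in $\mathcal P_V$.
2. Choose $X$ uniformly from $\mathsf{documents}_V(Q)$.
3. (SumEst and AvgEst only.) Submit independent uniform $P$-neighbors of $X$ until one of them returns $X$. Let $T$ be the number submitted.

A round assigns a weight to every document, according to one of three rules:

$$
\begin{aligned}
W^{\mathrm{eff}}(x)&=\frac{\pi(x)}{\deg_P(x)}\,\deg_V(Q)\,\mathbf 1\{X=x\},\\
W^{\mathrm{RB}}(x)&=\frac{\pi(x)}{\deg_P(x)}\,\mathbf 1\{x\in\mathsf{documents}_V(Q)\},\\
W^{\mathrm{acc}}(x)&=T\cdot W^{\mathrm{eff}}(x).
\end{aligned}
$$

For a given rule $W$, let

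$$M=\sum_xf(x)W(x),\qquad N=\sum_xW(x).$$

A bar denotes the average over the $n$ rounds. The estimators of [2] are then as follows.

- SumEst is $\mathrm{PSE}\cdot\overline M$, with rule $W^{\mathrm{acc}}$. Here PSE is $|\mathcal P|$ times the fraction of a separate uniform sample of queries that falls in $\mathcal P_V$. It is independent of the rounds and has mean $|\mathcal P_V|$.
- AvgEst is $\overline M/\overline N$, with rule $W^{\mathrm{acc}}$.
- EffAvgEst is $\overline M/\overline N$, with the Rao-Blackwellized rule $W^{\mathrm{RB}}$. The preliminary version in [2] uses $W^{\mathrm{eff}}$.
- EffSumEst is $Z\cdot\mathrm{EffAvgEst}$, where $Z$ is assumed known.

We set $0/0=0$. This matters only if $\pi$ vanishes somewhere.

Costs are counted as in [2]. Preprocessing to find PSE or $Z$ is free, and the results and documents of $Q$ are reused within a round. We charge for all other requests, so further caching can only lower the costs.

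## 4 Overview of the guarantees

Let $Y$ be a document with distribution $\pi/Z$, and put

$$\gamma=\frac{\mathrm{cov}(f(Y),v(Y))}{\mathbb E\,v(Y)},\qquad \kappa=\frac{|\mathcal P|}{|\mathcal P_V|}.$$

**Theorem 4.1 (Main theorem of [2]).** *In the setting of Section 3, the estimators have the bias and the expected costs listed in Table 2. The variances of AvgEst, EffAvgEst, and EffSumEst are $O(1/n)$.*

| Estimator | Bias | Queries per round | Fetches per round | Evaluations of $f$ per round |
|---|---|---|---|---|
| SumEst | $0$ | $\kappa+\mathbb E\frac1{v(X)}$ | $\kappa\cdot\mathrm{avg}_{q\in\mathcal P}\deg_S(q)$ | $1$ |
| AvgEst | $O(1/n)$ | $\kappa+\mathbb E\frac1{v(X)}$ | $\kappa\cdot\mathrm{avg}_{q\in\mathcal P}\deg_S(q)$ | $1$ |
| EffSumEst | $Z\gamma+O(1/n)$ | $\kappa$ | $\kappa\cdot\mathrm{avg}_{q\in\mathcal P}\deg_S(q)$ | $\mathrm{avg}_{q\in\mathcal P_V}\deg_V(q)$ |
| EffAvgEst | $\gamma+O(1/n)$ | $\kappa$ | $\kappa\cdot\mathrm{avg}_{q\in\mathcal P}\deg_S(q)$ | $\mathrm{avg}_{q\in\mathcal P_V}\deg_V(q)$ |

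Table 2: Bias after $n$ rounds, and expected costs.

The proof shows that the $O(1/n)$ terms satisfy the explicit bounds and expansions of Theorem 5.1 with $B=\max|f|$. For EffSumEst, the bias is scaled by $Z$ and the variance by $Z^2$.

## 5 Ratio estimation

Let $(M_i,N_i)$, $i\geq 1$, be independent copies of a pair $(M,N)$ with $N\ge0$ and $\mathbb EN>0$. Write

$$R_n=\frac{\overline M}{\overline N},\qquad \theta=\frac{\mathbb EM}{\mathbb EN},\qquad \rho=\frac{\mathbb E(N^2)}{(\mathbb EN)^2},$$

and let $\|\cdot\|_r$ denote the $L^r$ norm.

**Theorem 5.1.** *Suppose that $\rho<\infty$ and that $|M|\le BN$ for a constant $B$. Then for all $n\geq1$,*

$$|\mathbb ER_n-\theta|\le\frac{2B\rho}n,\qquad \mathbb E(R_n-\theta)^2\le\frac{4B^2\rho}n. \tag{1}$$

*Moreover, as $n\to\infty$,*

$$\mathbb ER_n=\theta+\frac{\theta\,\mathrm{var}(N)-\mathrm{cov}(M,N)}{n\,(\mathbb EN)^2}+o(1/n), \tag{2}$$

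$$\mathrm{var}(R_n)=\frac{\mathrm{var}(M-\theta N)}{n\,(\mathbb EN)^2}+o(1/n). \tag{3}$$

### 5.1 The bounds

*Proof of (1).* Divide $M$ and $N$ by $\mathbb EN$, so that $\mathbb EN=1$ and $\mathbb EM=\theta$. Put $\delta=\overline N-1$. We have $|R_n|\le B$ and $\overline M=R_n(1+\delta)$, also when $\overline N=0$. Rearranging the last equation and substituting it into itself gives

$$R_n=\overline M-R_n\delta=\overline M-\overline M\delta+R_n\delta^2. \tag{4}$$

Take expectations:

$$\mathbb ER_n=\theta-\frac{\mathrm{cov}(M,N)}n+\mathbb E(R_n\delta^2). \tag{5}$$

Since $\mathrm{var}(N)\le\rho$ and $\mathrm{var}(M)\le B^2\rho$, each of the last two terms is at most $B\rho/n$ in absolute value. The first equality in (4) gives

$$\|R_n-\theta\|_2\le\|\overline M-\theta\|_2+B\|\delta\|_2\le2B\sqrt{\rho/n}.\qquad\square$$

### 5.2 The leading constants

**Lemma 5.2.** *Let $\xi_i=g(M_i,N_i)$ have mean $0$ and finite variance $\sigma^2$. Let $H_n\geq 0$ be a symmetric function of the first $n$ pairs. If the $H_n$ are uniformly bounded and tend to $0$ in probability, then $\mathbb E(H_n\overline\xi^{\,2})=o(1/n)$.*

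*Proof.* Write

$$n\overline\xi^{\,2}=\frac1n\sum_i\xi_i^2+U,\qquad U=\frac2n\sum_{i<j}\xi_i\xi_j .$$

The products $\xi_i\xi_j$ are orthogonal and have second moment $\sigma^4$, so $\mathbb E(U^2)\le2\sigma^4$. Use symmetry for the first sum and Cauchy–Schwarz for $U$:

$$n\,\mathbb E(H_n\overline\xi^{\,2})\le\mathbb E(H_n\xi_1^2)+\sqrt2\,\sigma^2\|H_n\|_2 .$$

Both terms tend to $0$ by dominated convergence. $\square$

*Proof of (2) and (3).* Keep the normalization $\mathbb EN=1$. The error $\varepsilon_n=R_n-\theta$ is symmetric and bounded by $2B$, and by (1) it tends to $0$ in probability. Lemma 5.2, with $\xi_i=N_i-1$, gives

$$\mathbb E(|\varepsilon_n|\,\delta^2)=o(1/n).$$

Hence the last term of (5) is $\theta\,\mathrm{var}(N)/n+o(1/n)$, which proves (2).

By (4), $R_n=(\overline M-\theta\delta)-\varepsilon_n\delta$. The first summand has variance $\mathrm{var}(M-\theta N)/n$. The second has second moment at most $2B\,\mathbb E(|\varepsilon_n|\delta^2)=o(1/n)$. The triangle inequality for standard deviations proves (3). $\square$

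**Remark.** Formula (2) is the expansion in [2, Theorem B.2]. The statement there, and the restated Lemma 8.1, have a plus sign before the covariance. This is a misprint: the derivation in [2] has a minus sign, and the bias must vanish when $M=N$. Expanding the variance in (3) gives the formula of [2, Theorem B.3].

## 6 Analysis of the estimators

### 6.1 Costs

Suppose we draw uniform queries from some set until the first success. Let $\alpha>0$ be the fraction of successful queries, and let drawing $q$ cost $c(q)\geq 0$. The $k$-th draw is made exactly when the previous $k-1$ fail, and this event is independent of the $k$-th draw. The expected total cost is therefore

$$\sum_{k\ge1}(1-\alpha)^{k-1}\,\mathrm{avg}(c)=\frac{\mathrm{avg}(c)}{\alpha}.$$

*Proof of the costs in Theorem 4.1.* In step 1, $\alpha=1/\kappa$. Taking $c=1$ counts its queries, and taking $c=\deg_S$ counts its fetches. Step 3 fetches nothing and has $\alpha=v(X)$, so

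$$\mathbb E(T\mid Q,X)=1/v(X). \tag{6}$$

Finally, a round evaluates $f$ once under $W^{\mathrm{acc}}$ and $\deg_V(Q)$ times under $W^{\mathrm{RB}}$, where $Q$ is uniform on $\mathcal P_V$. $\square$

### 6.2 Bias and variance

**Lemma 6.1.** *For every document $x$, $\ \mathbb EW(x)=\pi(x)s(x)/|\mathcal P_V|$, where $s=v$ for $W^{\mathrm{eff}}$ and $W^{\mathrm{RB}}$, and $s=1$ for $W^{\mathrm{acc}}$.*

*Proof.* The query $Q$ is adjacent to $x$ in $V$ with probability $\deg_V(x)/|\mathcal P_V|$, which gives the claim for $W^{\mathrm{RB}}$. Since $X$ is a uniform neighbor of $Q$,

$$\mathbb E(W^{\mathrm{eff}}(x)\mid Q)=W^{\mathrm{RB}}(x), \tag{7}$$

which gives it for $W^{\mathrm{eff}}$. By (6), multiplying by $T$ divides the expectation by $v(x)$. $\square$

*Proof of the bias and variance in Theorem 4.1.* By Lemma 6.1 and independence,

$$\mathbb E(\mathrm{SumEst})=|\mathcal P_V|\cdot\mathbb EM=\mathrm{sum}_\pi(f).$$

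For the ratios we apply Theorem 5.1. The weights are nonnegative, so $|M|\le(\max|f|)\,N$. Lemma 6.1 shows that $\mathbb EN>0$. Also $\rho<\infty$, because $N$ is at most a constant or a constant times $T$, and $T$ is a finite mixture of geometric variables. By Lemma 6.1 again,

$$\theta=\frac{\mathbb E(f(Y)s(Y))}{\mathbb E\,s(Y)}=\mathrm{avg}_\pi(f)+\frac{\mathrm{cov}(f(Y),s(Y))}{\mathbb E\,s(Y)}.$$

The last term is $0$ for AvgEst and $\gamma$ for either version of EffAvgEst. Multiplying by $Z$ gives the claims for EffSumEst. $\square$

This completes the proof of Theorem 4.1. The bias of EffSumEst is unchanged if $Z$ is replaced by an independent unbiased estimate. The next two subsections recover the accompanying statements of [2].

### 6.3 Rao-Blackwellization

By (7), passing from $W^{\mathrm{eff}}$ to $W^{\mathrm{RB}}$ replaces $M$ and $N$ by their conditional expectations given $Q$. This preserves their means. By the law of total variance, it lowers $\mathrm{var}(M)$ by exactly $\mathbb E\,\mathrm{var}(M\mid Q)$, as in [2, Theorem 9.2]. The same reasoning applies to $M-\theta N$, so the leading constant in (3) cannot increase.

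### 6.4 General approximate weights

Let $\pi$ be a nonzero measure on any finite set $\Omega$, with total mass $Z$, and let $Y$ have distribution $\pi/Z$. Let $X$ have a distribution $p$ that is positive wherever $\pi$ is. Let $w=\pi/p$ on the support of $\pi$, and let $u$ be a function that vanishes off this support. Put $s=u/w$ on the support.

**Proposition 6.2** ([2, Theorem 4.4, Lemmas 8.1 and 8.2]). *For $f:\Omega\to\mathbb R$, the variable $M=f(X)u(X)$ satisfies*

$$\mathbb EM=\mathrm{sum}_\pi(f)\cdot\mathbb E\,s(Y)+Z\cdot\mathrm{cov}(f(Y),s(Y)).$$

*If $N$ is a positive function of $X$ with $\mathbb EN=\mathbb E\,s(Y)$, then (1)–(3) hold for some finite $B$, with*

$$\theta=\mathrm{sum}_\pi(f)+\frac{Z\cdot\mathrm{cov}(f(Y),s(Y))}{\mathbb E\,s(Y)}.$$

*Proof.* Since $pu=\pi s$ on the support of $\pi$, we have $\mathbb EM=Z\,\mathbb E(f(Y)s(Y))$. The first claim is now the definition of covariance. The pair $(M,N)$ takes finitely many values and $N>0$, so Theorem 5.1 applies with $B=\max|M|/N$. $\square$

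If the weight is itself random, the first claim holds with $u$ replaced by the conditional mean of the weight given $X$. If extra randomness makes $M/N$ unbounded, Theorem A.1 takes the place of Theorem 5.1.

## 7 Conclusions

The guarantees of Bar-Yossef and Gurevich follow from two observations. The expected weight that a round gives to a document determines the limiting bias. The boundedness of a weighted average, used in the exact identity (4), controls the dependence on the number of rounds. The second observation does not involve search engines. It applies to every self-normalized estimator of a bounded function from independent, identically distributed samples whose weights are nonnegative, with positive mean and finite variance.

## A Ratio estimation without a bound on the ratio

Theorems B.2 and B.3 of [2] assert (2) and (3) whenever $M$ and $N$ have finite variance and $\overline N>0$. The last condition is equivalent to $N>0$ almost surely.

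These hypotheses are not enough. Let $M=1$ and $N=\exp(-1/U)$, with $U$ uniform on $(0,1)$. For small $t>0$ we have $\Pr(N\le t)=1/\log(1/t)$, and so

$$\mathbb ER_n\ge t^{-1}\Pr(\overline N\le t)\ge t^{-1}(\log(1/t))^{-n}.$$

Letting $t\to0$ shows that $\mathbb ER_n=\infty$ for every $n$. The next theorem shows that an infinite moment is the only obstruction.

**Theorem A.1.** *Let $M$ and $N$ have finite variance, with $N>0$ almost surely. Then (2) holds if and only if $\mathbb E|R_m|<\infty$ for some $m$, and (3) holds if and only if $\mathbb E(R_m^2)<\infty$ for some $m$.*

*Proof.* Necessity is immediate. For sufficiency, normalize $\mathbb EN=1$. Put $\Delta_i=M_i-\theta N_i$ and $\delta=\overline N-1$, so that $\varepsilon_n=R_n-\theta=\overline\Delta/\overline N$. Suppose $\|\varepsilon_m\|_r<\infty$, where $r\in\{1,2\}$, and let $n\ge m$. Here we do use the customary event $G=\{\overline N\ge1/2\}$. Write

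$$\varepsilon_n=\overline\Delta+K\overline\Delta+\varepsilon_n\mathbf 1_{G^c},\qquad K=\mathbf 1_G/\overline N-1. \tag{8}$$

We have $|K|\le\min(1,2|\delta|)$. Lemma 5.2 with $H_n=K^2$ therefore gives $\|K\overline\Delta\|_2=o(n^{-1/2})$.

For the last term of (8), let $I_1,\dots,I_n$ be the cyclic intervals of length $m$ in $\{1,\dots,n\}$, and put

$$\varepsilon^{(j)}=\frac{\sum_{i\in I_j}\Delta_i}{\sum_{i\in I_j}N_i}.$$

Each index lies in $m$ intervals and all $N_i$ are positive, so $|\varepsilon_n|\le\frac1m\sum_j|\varepsilon^{(j)}|$. On $G^c$ we have $\sum_{i\notin I_j}N_i<n/2$. The latter event is independent of $\varepsilon^{(j)}$. By Markov's inequality, for every $t>0$ its probability is at most

$$p_n=e^{tn/2}\,(\mathbb Ee^{-tN})^{n-m}.$$

Since $\mathbb Ee^{-tN}\le1-t+t^2\rho/2$, we can fix $t>0$ with $e^{t/2}\,\mathbb Ee^{-tN}<1$. Then

$$\|\varepsilon_n\mathbf 1_{G^c}\|_r\le\frac nm\,\|\varepsilon_m\|_r\,p_n^{1/r},$$

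which decays exponentially in $n$.

If $r=2$, then (8) gives $\|\varepsilon_n-\overline\Delta\|_2=o(n^{-1/2})$, and (3) follows.

If $r=1$, then (8) shows that $\varepsilon_n$ is integrable. Since $\varepsilon_n(1+\delta)=\overline\Delta$ has mean zero,

$$\mathbb E\varepsilon_n=-\mathbb E(\varepsilon_n\delta)=-\frac{\mathrm{cov}(\Delta_1,N_1)}n-\mathbb E(K\overline\Delta\,\delta)-\mathbb E(\varepsilon_n\delta\,\mathbf 1_{G^c}).$$

The second term on the right is $o(1/n)$ by Cauchy–Schwarz. The third is exponentially small, because $|\delta|\le1$ on $G^c$. This proves (2). $\square$
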